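# ℓ₁-TYPE PENALTIES ON METRIC SPACES AND ADAPTATION TO THE MARGIN

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** A penalty that depends only on the dimension $D$ of a model has to be tuned to the margin behavior of the risk. It should be of order $D/n$ for a quadratic margin, and of order $\sqrt{D/n}$ without a margin condition. The $\ell_1$ penalty does not have this defect. Its weight is the same for every margin, and the estimator finds the right rate by itself [15]. Van de Geer [18] ends her discussion of Koltchinskii's work [11] by pointing to such penalties, and to their drawback: they presuppose a linear parameter space.

Two questions arise. First, is there an $\ell_1$-type penalty for an arbitrary collection of nonlinear models? Second, how much is lost by insisting on empirical risk minimization with one fixed penalty? We show that such a penalty exists on every metric space. We also show that, with suitable models, it matches any family of estimators at every parameter value, up to a constant factor and a monotonicity requirement on the error bound.

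Let $K(\theta,r)$ be the smallest dimension of a model that approximates $\theta$ to accuracy $r$. The penalty is essentially $n^{-1/2}\int\sqrt{K(\theta,r)}\,dr$. Section 2 proves an oracle inequality for it. The loss may be unbounded and nonconvex, the models need not be nested, and no logarithmic factor appears. The estimator uses neither the margin nor the confidence level. Section 3 proves the converse just described. In Section 4 the metric is unknown and is replaced by its empirical version. This gives margin adaptive model selection for general bounded losses, without Rademacher averages or data splitting.

Adaptation to the margin has been achieved by comparison methods [11, 16], by the hold-out [9], and by local Rademacher penalties for nested models [2]. These methods reach many of the rates below. Deterministic margin adaptive penalties are known for norms [1, 12, 15] and for edge estimation [17], and the last is the closest precursor of this work. Our integral is a pointwise chaining functional as in Talagrand [14], with the local dimension of Le Cam and Birgé [7] in place of entropy. Audibert and Bousquet [3] use functionals of this kind in generalization bounds, and [19] applies chaining to the $\ell_1$ penalty. Our observation is that the functional is itself decomposable, much as the norms in [20] are. The converse is related to the description of maxisets by approximation spaces [4], which starts from given models. We start from arbitrary estimators and construct the models. To our knowledge, Theorems 1–4 are new.

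We now fix the notation. Let $X_1,\ldots,X_n$ be i.i.d. with distribution $P$ and empirical distribution $P_n$. Let $\{\gamma_\theta:\theta\in\Theta\}$ be loss functions indexed by a pseudometric space $(\Theta,d)$. Only their differences need to be integrable, since a fixed one can be subtracted from all. Put
$$\nu_n(\theta):=\sqrt n\,(P-P_n)\gamma_\theta .$$
Let $\theta_*$ minimize $P\gamma_\theta$, and let $\mathcal E(\theta):=P(\gamma_\theta-\gamma_{\theta_*})$. Throughout, we take the existence and measurability of minimizers and suprema for granted.

CONDITION A. *For some $b\ge0$, and for all $\theta,\theta'\in\Theta$ and $t>0$,*
$$\mathbf P\Big(\nu_n(\theta)-\nu_n(\theta')>d(\theta,\theta')\sqrt{2t}+\beta t\Big)\le e^{-t},\qquad \beta:=\frac b{\sqrt n}.$$
*If $b=0$, the paths of $\nu_n$ are continuous.*

By Bernstein's inequality, this holds with $b=1$ if the losses take values in $[0,1]$ and $d^2$ bounds the variances of their differences. It also covers unbounded differences with Bernstein-type moments. Sections 2 and 3 use the data only through Condition A, so they include fixed design, with $P$ the average of the distributions.

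The models are countably many nonempty sets $\Theta_k\subset\Theta$, with numbers $D_k\ge1$ that account for both their dimension and their weight.

CONDITION D. *We have $\sum_ke^{-D_k}\le1$. For every $r>0$, every subset of $\Theta_k$ of diameter at most $r$*

(i) *can be partitioned into at most $e^{D_k}$ sets of diameter at most $r/2$,*

(ii) *has at most $e^{D_k}$ elements if $r\le\beta\sqrt{D_k}$.*

Part (i) holds for any subset of an $m$-dimensional normed space, with $D_k$ of order $m$. Part (ii) is void when $b=0$. Otherwise it can be arranged by replacing $\Theta_k$ by a net of mesh $\beta\sqrt{D_k}$.

Only finitely many $D_k$ lie below any given level. With $\min\emptyset=\infty$, we may therefore define $y_0:=\min_k\sqrt{D_k}$ and
$$D(\theta):=\min\{D_k:\theta\in\Theta_k\},\qquad K(\theta,r):=\min\{D_k:d(\theta,\Theta_k)<r\}.$$
Let
$$I(\theta):=\int_0^\infty\Big(\sqrt{K(\theta,r)}-y_0\Big)\,dr .$$
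With the convention $0\cdot\infty=0$, the estimator is
$$\hat\theta:=\arg\min_{\theta\in\Theta}\{P_n\gamma_\theta+\mathrm{pen}(\theta)\},\qquad \mathrm{pen}(\theta):=\lambda\Big(\frac{I(\theta)}{\sqrt n}+\frac{bD(\theta)}n\Big).\tag{1}$$
The second term is the usual dimension penalty [5]. It only pays for the exponential part of the tail in Condition A.

There is a second expression for $I$. Let
$$\rho(\theta,y):=\min\{d(\theta,\Theta_k):D_k\le y^2\},\qquad I_D(\theta):=\int_{\sqrt D}^\infty\rho(\theta,y)\,dy .$$
We have $\sqrt{K(\theta,r)}>y$ if and only if $\rho(\theta,y)\ge r$. By Fubini's theorem, $I(\theta)=\int_{y_0}^\infty\rho(\theta,y)\,dy$ and
$$\int_0^R\sqrt{K(\theta,r)}\,dr=\int_0^\infty\big(R\wedge\rho(\theta,y)\big)\,dy\le R\sqrt D+I_D(\theta).\tag{2}$$

The first lemma explains why $I$ is of $\ell_1$ type. The quantity $I_D(\theta)$ plays the role of the $\ell_1$ norm of $\theta$ outside the support of a sparse vector $\bar\theta$.

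LEMMA 1. *If $D(\bar\theta)\le D<\infty$, then for all $\theta$,*
$$I_D(\theta)\le I(\theta)-I(\bar\theta)+\sqrt D\,d(\theta,\bar\theta).$$

PROOF. For $y\ge\sqrt D$ we have $\rho(\bar\theta,y)=0$. For $y_0\le y<\sqrt D$ we have $\rho(\bar\theta,y)\le\rho(\theta,y)+d(\theta,\bar\theta)$. Integrate over $y$. □

**2. The case of a known metric.** We first show that $I_D$ controls the empirical process. The chains are counted link by link. This avoids the logarithm that a global covering of each model would introduce.

LEMMA 2. *Assume Conditions A and D. Fix $\bar\theta\in\Theta$, $R>0$ and $D\ge1$. With probability at least $1-2e^{-6D}$, all $\theta$ with $d(\theta,\bar\theta)\le R$ satisfy*
$$\nu_n(\theta)-\nu_n(\bar\theta)\le106\Big\{I_D(\theta)+\tfrac32R\sqrt D+\beta\big(D(\theta)+D\big)\Big\}.$$

PROOF. Let $r_m:=2^{-m}R$, and write $B(u,r)$ for a closed ball. We build a deterministic tree. A node at depth $m$ has a position $u_m\in\Theta$ and a label $K_m$. The root has $u_0=\bar\theta$ and $K_0=D$. For each $k$, a nonterminal node at depth $m-1$ has the following children.

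*Ordinary children.* By four applications of D(i), partition $\Theta_k\cap B(u_{m-1},5r_m)$ into at most $e^{4D_k}$ nonempty sets of diameter at most $r_m$. Take one point from each, and give it the label $K_m=D_k$.

*Terminal children.* If $r_{m-1}\le\beta\sqrt{D_k\vee D}$, take all points of $\Theta_k\cap B(u_{m-1},2r_{m-1})$, with the label $K_m=D_k\vee D$. To count them, put $z:=K_m/D_k\ge1$. After $i:=\lceil\log_2(4\sqrt z)\rceil$ applications of D(i), part D(ii) applies. Since $i+1\le4z$, there are at most $e^{4K_m}$ such points.

In both cases $d(u_m,u_{m-1})\le5r_m$. For a given parent, the sum of $e^{-6K_m}$ over the children of either kind is at most $\sum_ke^{-2D_k}\le1/e$. Let $H_m:=6(K_0+\cdots+K_m)$, summed along the path from the root. The sum of $e^{-H_m}$ over all nodes other than the root is then at most $2e^{-6D}/(e-1)$. By Condition A, with probability at least $1-2e^{-6D}$, every link of the tree satisfies
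$$\nu_n(u_m)-\nu_n(u_{m-1})\le5r_m\sqrt{2H_m}+\beta H_m .\tag{3}$$
We work on this event.

Fix $\theta\in B(\bar\theta,R)$ for which the asserted bound is finite. There is a path of ordinary nodes with
$$d(\theta,u_m)\le2r_m,\qquad K_m=K(\theta,r_m),\qquad m\ge1 .$$
Indeed, given $u_{m-1}$, choose $k$ attaining $K(\theta,r_m)$, and $v\in\Theta_k$ with $d(\theta,v)<r_m$. Then $v\in B(u_{m-1},5r_m)$, and we let $u_m$ be the representative of the set containing $v$. By (2) and the monotonicity of $K(\theta,\cdot)$,
$$S:=\sum_{i\ge0}r_i\sqrt{K_i}\le R\sqrt D+2\int_0^R\sqrt{K(\theta,r)}\,dr\le3R\sqrt D+2I_D(\theta).\tag{4}$$
Moreover, along any finite or infinite path,
$$\sum_{m\ge1}5r_m\sqrt{2H_m}\le5\sqrt{12}\sum_{m\ge1}r_m\sum_{i\le m}\sqrt{K_i}\le35\sum_{i\ge0}r_i\sqrt{K_i}.\tag{5}$$
If $b=0$, we sum (3) and use continuity to get $\nu_n(\theta)-\nu_n(\bar\theta)\le35S$, which suffices.

If $b>0$, put $D^*:=D(\theta)\vee D$, and let $M\ge0$ be the first integer with $r_M\le\beta\sqrt{D^*}$. Then $\theta$ is a terminal child of the node at depth $M$. We end the path there, with $u_{M+1}=\theta$ and $K_{M+1}=D^*$. For this path, (5) is at most $35S+18\beta D^*$.

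It remains to sum the last terms in (3). All labels on the path are at most $D^*$. So for $i=M-1-q$ with $q\ge0$, we have $\beta\sqrt{K_i}<r_{M-1}=2^{-q}r_i$. As $(q+3)2^{-q}\le3$,
$$\beta\sum_{m=1}^{M+1}H_m\le6\beta\sum_{i=0}^{M+1}(M+2-i)K_i\le18S+18\beta D^*.$$
Hence $\nu_n(\theta)-\nu_n(\bar\theta)\le53S+36\beta D^*$, and (4) completes the proof. □

The main inequality involves no margin condition. Its parameter $h$ is free, and the estimator does not depend on it.

THEOREM 1. *Assume Conditions A and D, and let $\lambda\ge106$. For every $\bar\theta\in\bigcup_k\Theta_k$, $h>0$ and $t>0$, with probability at least $1-e^{-t}$,*
$$\mathcal E(\hat\theta)\le\mathcal E(\bar\theta)+h\,d^2(\hat\theta,\bar\theta)+\Big(\frac{64\lambda^2}h+4\lambda b\Big)\frac{D(\bar\theta)+t}n .$$

PROOF. Let $\delta$ be the last term, and put $\bar D:=D(\bar\theta)+t$ and $R_i:=2^i\sqrt{\delta/h}$. Apply Lemma 2 with $R=R_i$ and $D=(i+1)\bar D$, for $i=0,1,\ldots$. Since $\bar D\ge1+t$, the exceptional probabilities add up to at most $e^{-t}$.

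Let $i$ be the first index with $d(\hat\theta,\bar\theta)\le R_i$. Replace 106 by $\lambda$ in Lemma 2, and insert Lemma 1. This gives
$$\frac{\nu_n(\hat\theta)-\nu_n(\bar\theta)}{\sqrt n}\le\mathrm{pen}(\hat\theta)-\mathrm{pen}(\bar\theta)+\frac52\lambda R_i\sqrt{\frac{(i+1)\bar D}n}+2\lambda b\frac{(i+1)\bar D}n .$$
We have $\lambda R_0\sqrt{\bar D/n}\le\delta/8$ and $\lambda b\bar D/n\le\delta/4$. So by the definition of $\hat\theta$,
$$\mathcal E(\hat\theta)-\mathcal E(\bar\theta)\le\delta\Big(\frac5{16}2^i\sqrt{i+1}+\frac{i+1}2\Big).$$
For $i=0$ this is at most $\delta$. For $i\ge1$ it is at most $\delta(1+4^{i-1})$, and $4^{i-1}\delta=hR_{i-1}^2<h\,d^2(\hat\theta,\bar\theta)$. □

A margin condition determines the best value of $h$.

CONDITION C. *For all $\theta$, $\mathcal E(\theta)\ge\phi(d(\theta,\theta_*))$. Here $\phi$ is continuous, positive on $(0,\infty)$, and $\phi(u)/u^2$ is nondecreasing.*

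Let $\phi^*(v):=\sup_{u\ge0}[uv-\phi(u)]$.

COROLLARY 1. *Assume in addition Condition C, and let $0<\varepsilon<1$. With probability at least $1-e^{-t}$,*
$$(1-\varepsilon)\mathcal E(\hat\theta)\le(1+\varepsilon)\mathcal E(\bar\theta)+4\varepsilon\phi^*\Big(\frac{16\lambda}\varepsilon\sqrt{\frac{D(\bar\theta)+t}n}\Big)+4\lambda b\,\frac{D(\bar\theta)+t}n .$$

PROOF. Put $\eta:=8\lambda\varepsilon^{-1}\sqrt{(D(\bar\theta)+t)/n}$, and let $r>0$ solve $\phi(r)=\eta r$. Considering $u\le r$ and $u>r$ separately, we find $(\eta/r)u^2\le\phi(u)+\eta r$. Take $h=\varepsilon\eta/(2r)$ in Theorem 1. Then
$$h\,d^2(\hat\theta,\bar\theta)\le\varepsilon\{\mathcal E(\hat\theta)+\mathcal E(\bar\theta)+2\eta r\},\qquad\frac{64\lambda^2(D(\bar\theta)+t)}{hn}=2\varepsilon\eta r .$$
Finally, $\eta r=2\eta r-\phi(r)\le\phi^*(2\eta)$. □

For $\phi(u)=cu^{2\kappa}$ with $\kappa\ge1$, the main remainder is of order $((D(\bar\theta)+t)/n)^{\kappa/(2\kappa-1)}$. We give two illustrations.

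*Sparsity and rank.* In Euclidean $\mathbb R^p$, take as models $\{0\}$, with $D_0=1$, and the sets of $m$-sparse vectors, with $D_m$ a large multiple of $m\log(ep/m)$. The usual estimates for $m$-term approximation [10] show that $I(\theta)$ is equivalent to the SLOPE norm $\sum_i\sqrt{\log(ep/i)}\,|\theta|_{(i)}$, studied in [6]. For $p\times p$ matrices and models of given rank, $I$ is equivalent to $\sqrt p$ times the nuclear norm. If $d$ is the prediction distance of an arbitrary design, the same numbers $D_m$ remain valid. The penalty then changes with the design, and no compatibility condition is needed.

*Edge estimation.* Consider classification by the subgraph of $\theta:[0,1]^p\to[0,1]$, with design density at most $q$. Condition A holds with $d^2=q\|\theta-\theta'\|_1$ and $b=1$. Take piecewise polynomials of fixed degree on $m=2^{kp}$ dyadic cubes, with coefficients on a grid of mesh $m/n$. A volume argument and a count of lattice points in an $\ell_1$ ball give Condition D, with $D_k$ of order $m$. Suppose that
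$$c\|\theta-\theta_*\|_1^\kappa\le\mathcal E(\theta)\le c'\|\theta-\theta_*\|_\infty^\kappa .$$
Suppose also that $\theta_*$ stays away from 0 and 1 and is $\alpha$-Hölder, with $\alpha$ at most the degree plus one. Corollary 1 then gives the rate $n^{-\kappa/(2\kappa-1+p/\alpha)}$, adaptively in $\alpha$ and $\kappa$. This is the rate of the square root penalty [17], without its logarithmic factor. There is no restriction on $p/\alpha$. So we also cover classes with divergent entropy integral, for which unpenalized minimization can be suboptimal [8].

**3. Comparison with arbitrary estimators.** An oracle inequality is only as good as its models. We now show that suitable models exist whenever any estimator performs well. The competing estimators may work in a different experiment, and may know its noise level $\sigma$. Fix $\underline\sigma>0$ with $\underline\sigma\ge\beta$.

CONDITION E. *For $\sigma\ge\underline\sigma$ and $\theta\in\Theta$, we are given distributions $Q_{\sigma,\theta}$, estimators $\tilde\theta_\sigma$, and numbers $\Psi(\theta,\sigma)\in[\sigma^2,\infty]$, not all infinite, such that*

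(i) $\mathrm{KL}(Q_{\sigma,\theta},Q_{\sigma,\theta'})\le d^2(\theta,\theta')/\sigma^2$,

(ii) $Q_{\sigma,\theta}\big(d^2(\tilde\theta_\sigma,\theta)\le\Psi(\theta,\sigma)\big)\ge1/2$,

(iii) *$\Psi(\theta,\sigma)/\sigma^2$ is nonincreasing in $\sigma$.*

If $\Theta$ lies in a Hilbert space, the Gaussian white noise model satisfies (i). Part (iii) says that the effective number of parameters does not grow with the noise. It holds for all power rates $C\sigma^{2\alpha}\vee\sigma^2$ with $\alpha\le1$, and for all bounds of the form $\inf_k\{d^2(\theta,\Theta_k)+\sigma^2D_k\}$. If arbitrary estimators have median squared error $\Psi_0$, one can take
$$\Psi(\theta,\sigma)=\sigma^2\sup_{s\ge\sigma}\big(1\vee\Psi_0(\theta,s)/s^2\big).$$

The next theorem says that every such error bound is implied, up to a constant, by a model selection bound.

THEOREM 2. *Assume Condition E, and let $c_0:=6000$. There are models satisfying Condition D with the following property. Whenever $\Psi(\theta,\sigma)<\infty$, some $\bar\theta$ satisfies*
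$$d^2(\bar\theta,\theta)+\sigma^2D(\bar\theta)\le c_0\Psi(\theta,\sigma).$$

PROOF. For each $k\ge0$ we construct a model $\Theta_k$ with $D_k:=515\cdot2^k$, and we discard the empty ones. Clearly $\sum_ke^{-D_k}\le1$. Fix $k$, and for $m\ge0$ put
$$\sigma_m:=23\cdot2^m\underline\sigma,\qquad r_m:=2^{k/2}\sigma_m,\qquad A_m:=\{\theta:\Psi(\theta,\sigma_m)\le r_m^2\}.$$
By E(iii), the sets $A_m$ increase with $m$.

Suppose that the distances between distinct points of $N\subset A_m$ all lie in $(2r_m,16r_m]$. The events $\{d(\tilde\theta_{\sigma_m},\theta)\le r_m\}$, $\theta\in N$, are then disjoint. Each has $Q_{\sigma_m,\theta}$-probability at least $1/2$, and the divergences are at most $256\cdot2^k$. By Fano's inequality,
$$\log|N|\le512\cdot2^k+\log4 .\tag{6}$$

We select the points of $\Theta_k$ in stages $m=0,1,\ldots$. At stage $m$ we add a maximal subset of $A_m$ whose points are more than $2r_m$ away from each other and from all earlier points. Every point of $A_m$ is then within $2r_m$ of a point of $\Theta_k$. Also, a point added at stage $m$ is more than $2r_m$ away from every other point of $\Theta_k$. Since $\beta\sqrt{D_k}\le r_0$, this proves D(ii).

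To prove D(i), take a subset of $\Theta_k$ of diameter at most $r$. Choose in it a maximal set $N$ with mutual distances larger than $r/4$. The balls of radius $r/4$ around $N$ cover the subset, so it suffices to show that $\log|N|\le D_k$. Let $m\ge0$ be the first integer with $r<8r_m$. If $N$ contains a point from stage $m+2$ or later, then $|N|=1$. Otherwise, split $N$ into three parts.

- If $m\ge1$, the points from stages before $m$ lie in $A_{m-1}$, with distances in $(2r_{m-1},16r_{m-1}]$.
- The points from stage $m$ lie in $A_m$, with distances in $(2r_m,8r_m]$.
- The points from stage $m+1$ lie in $A_{m+1}$, with distances in $(2r_{m+1},4r_{m+1}]$.

By (6), $\log|N|\le512\cdot2^k+\log12\le D_k$.

Finally, given $\theta$ and $\sigma$, let $k\ge0$ be minimal with $2^k\ge\Psi(\theta,\sigma)/\sigma^2$, and let $m\ge0$ be minimal with $\sigma_m\ge\sigma$. Then $2^k\sigma^2\le2\Psi(\theta,\sigma)$ and $\sigma_m\le23\sigma$. By E(iii), $\theta\in A_m$. So some $\bar\theta\in\Theta_k$ has
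$$d^2(\bar\theta,\theta)+\sigma^2D_k\le(4\cdot23^2+515)\,2^k\sigma^2\le c_0\Psi(\theta,\sigma).\qquad\square$$

Combined with Theorem 1, this transfers the bound $\Psi$ to risk minimization with any loss that satisfies Condition A.

THEOREM 3. *Assume Conditions A and E. Let $\hat\theta$ be the estimator (1), with $\lambda\ge106$ and the models of Theorem 2. Let $a,r,L>0$ be such that $\sigma:=1/(a\sqrt n)\ge\underline\sigma$, $\Psi(\theta_*,\sigma)\le r^2$, and*
$$\mathcal E(\theta)\ge a\{d^2(\theta,\theta_*)-r^2\}\ \text{ for all }\theta,\qquad\mathcal E(\theta)\le Lar^2\ \text{ if }d^2(\theta,\theta_*)\le c_0r^2 .\tag{7}$$
*Then for every $t>0$, with probability at least $1-e^{-t}$,*
$$d^2(\hat\theta,\theta_*)+\mathcal E(\hat\theta)/a\le C(r^2+\sigma^2t),$$
*where $C$ depends only on $L$ and $\lambda$.*

PROOF. Take $\bar\theta$ from Theorem 2, for the pair $(\theta_*,\sigma)$, and apply Theorem 1 with $h=a/4$. We have $b\le\underline\sigma\sqrt n\le1/a$ and $(D(\bar\theta)+t)/(an)\le a(c_0r^2+\sigma^2t)$. Therefore
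$$\mathcal E(\hat\theta)\le Lar^2+\frac a2d^2(\hat\theta,\theta_*)+\frac a2c_0r^2+(256\lambda^2+4\lambda)\,a\,(c_0r^2+\sigma^2t).$$
By (7), $a\,d^2(\hat\theta,\theta_*)\le\mathcal E(\hat\theta)+ar^2$. Inserting this bounds $\mathcal E(\hat\theta)$, and hence also $d^2(\hat\theta,\theta_*)$. □

Under Condition C, the first part of (7) holds with $a=\phi(r)/r^2$. The second part says that this margin is of the right order at radius $r$. The penalty depends on none of $a$, $r$, $L$ and $\phi$.

For an example where both estimators work in the same experiment, let $\Theta\subset[-1,1]^n$ be arbitrary, with $d^2(\theta,\theta')=n^{-1}\sum_i(\theta_i-\theta_i')^2$. We observe $\theta_*$ with independent Cauchy errors of unknown scale $\tau\ge1$, and use absolute loss. By Hoeffding's inequality, Condition A holds with $b=0$. A shift by $u$ has divergence $\log(1+u^2/(4\tau^2))$, so E(i) holds with $\sigma=2\tau/\sqrt n$. Bounding the error density on $[-2,2]$ gives $ad^2\le\mathcal E\le5ad^2$, with $a=1/(5\pi\tau)$. Theorem 3 and E(iii) now yield
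$$d^2(\hat\theta,\theta_*)\le C\{\Psi(\theta_*,\sigma)+\sigma^2t\}$$
with probability at least $1-e^{-t}$, for every $\theta_*$ and every $\tau$. Thus least absolute deviations, with a single penalty, attains up to a constant every bound $\Psi$ as in Condition E that is available to estimators knowing $\tau$.

**4. Model selection with an unknown metric.** Consider now classes $\mathcal F_k$ of loss functions with values in $[0,1]$, and assume nothing about $P$. Write
$$d^2(f,g):=P(f-g)^2,\qquad d_n^2(f,g):=P_n(f-g)^2 .$$
Let $N(\epsilon,\mathcal H)$ be the covering number of a class $\mathcal H$ in the maximum norm on $2n$ points, with centers in $\mathcal H$, maximized over the points.

CONDITION DD. *We have $n\ge16$, $\sum_ke^{-D_k}\le1$, and $D_k\ge1\vee\log N(1/(4n),\mathcal F_k)$.*

For classes of Vapnik–Chervonenkis type with dimension $V_k$, one can take $D_k$ of order $V_k\log n+\log k$.

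Let $\mathcal G_k\subset\mathcal F_k$ be nonempty sets, which may depend on the data in any way. Define $D(f)$, $\hat I(f)$ and $\hat I_D(f)$ as in Section 1, using the sets $\mathcal G_k$ and the metric $d_n$. Let
$$\hat f:=\arg\min_{f\in\bigcup_k\mathcal G_k}\{P_nf+\widehat{\mathrm{pen}}(f)\},\qquad\widehat{\mathrm{pen}}(f):=\lambda\Big(\frac{\hat I(f)}{\sqrt n}+\frac{D(f)}n\Big).$$
The main case is $\mathcal G_k=\{\hat f_k\}$, with $\hat f_k$ fitted in model $k$ on the full sample. The rule then needs only the empirical risks of the fits and the empirical distances between them.

THEOREM 4. *There are universal constants $\lambda_0$ and $C$ with the following property. Assume Condition DD, and let $\lambda\ge\lambda_0$. For every $k$ and $t>0$, with probability at least $1-e^{-t}$, all $g\in\mathcal G_k$ satisfy*
$$P\hat f\le Pg+C\lambda\Big\{d(\hat f,g)\sqrt{\frac{D_k+t}n}+\frac{D_k+t}n\Big\}.$$

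PROOF. We use Theorem 6 of Maurer and Pontil [13]. Let $\mathcal H$ be a class of $[0,1]$-valued functions, $n\ge16$, and $\ell:=\log(10N(1/n,\mathcal H)/\delta)$. That theorem states that with probability at least $1-\delta$,
$$(P-P_n)\psi\le\sqrt{\frac{18V_n(\psi)\,\ell}n}+\frac{15\ell}{n-1}\qquad\forall\psi\in\mathcal H,$$
where $V_n$ is the unbiased sample variance.

Put $D:=D_k+t$ and $\eta_j:=2^j\sqrt{D/n}$, for $j\ge0$. Let $U_j$ be the union of the $\mathcal F_l$ with $D_l\le4^jD$, and let $T_j$ be the union of the corresponding $\mathcal G_l$. There are at most $\exp(4^jD)$ such models. So each of the classes
$$\{(1+f-f')/2:f,f'\in U_j\},\qquad\{1-(f-f')^2:f,f'\in U_j\}$$
has $\log N(1/n,\cdot)\le4\cdot4^jD$. In both classes, $V_n\le\frac n{n-1}d_n^2(f,f')$. Apply the cited inequality to both, with $\delta=\exp(-2\cdot4^jD)$, and solve the second bound for $d_n$. With probability at least $1-e^{-t}$, for all $j$ and all $f,f'\in U_j$,
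$$(P-P_n)(f-f')\le c\{\eta_jd_n(f,f')+\eta_j^2\},\qquad d_n(f,f')\le c\{d(f,f')+\eta_j\},\tag{8}$$
where $c\ge1$ is universal. Set $\lambda_0:=32c$.

Let $m$ be the first index with $\hat f\in T_m$. Put $\rho_j:=d_n(\hat f,T_j)$ and $\rho_{-1}:=d_n(\hat f,g)$. This sequence is nonincreasing, because $g\in T_0$. Let $f_{-1}:=g$ and $f_m:=\hat f$. For $0\le j<m$, choose $f_j\in T_j$ with $d_n(\hat f,f_j)\le\rho_j+\eta_j$. Then $d_n(f_j,f_{j-1})\le2\rho_{j-1}+2\eta_j$. Since the integrand in $\hat I_D$ is nonincreasing,
$$\sum_{j\ge2}\eta_j\rho_{j-1}\le\frac{4\hat I_D(\hat f)}{\sqrt n}.$$
Summing the first part of (8) along the chain, and then using Lemma 1, we get
$$\begin{aligned}(P-P_n)(\hat f-g)&\le6c\,\eta_0\rho_{-1}+\frac{8c\,\hat I_D(\hat f)}{\sqrt n}+4c\,\eta_m^2\\&\le\lambda\frac{\hat I(\hat f)-\hat I(g)}{\sqrt n}+2\lambda\eta_0\rho_{-1}+\frac{\lambda\eta_m^2}8 .\end{aligned}$$
By the second part of (8),
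$$2\eta_0\rho_{-1}\le2c\,\eta_0\,d(\hat f,g)+\eta_m^2/8+8c^2\eta_0^2 .$$
By the choice of $m$, and since $D(g)\le D$,
$$\frac{\eta_m^2}4\le\frac{D(\hat f)+D}n\le\frac{D(\hat f)-D(g)}n+2\eta_0^2 .$$
Together these give
$$(P-P_n)(\hat f-g)\le\widehat{\mathrm{pen}}(\hat f)-\widehat{\mathrm{pen}}(g)+2c\lambda\eta_0\,d(\hat f,g)+(8c^2+2)\lambda\eta_0^2 .$$
The result follows from the definition of $\hat f$. □

To compare with [18], let $f_*$ minimize $Pf$ over a $[0,1]$-valued class containing all the models. Suppose that $\mathcal E(f):=P(f-f_*)\ge\phi(\sqrt{\mathrm{Var}(f-f_*)})$ on this class, for an arbitrary function $\phi$. Put $\eta:=C\lambda\sqrt{(D_k+t)/n}$. Since $d(f,f_*)\le\sqrt{\mathrm{Var}(f-f_*)}+\mathcal E(f)$ and $\mathcal E(f)\le1$, we have for $0<\varepsilon<1/2$,
$$\eta\,d(f,f_*)\le2\varepsilon\mathcal E(f)+\varepsilon\phi^*(\eta/\varepsilon)+\eta^2/(4\varepsilon).$$
So with $\mathcal G_l=\{\hat f_l\}$ for all $l$, on the event of Theorem 4,
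$$(1-2\varepsilon)\mathcal E(\hat f)\le(1+2\varepsilon)\mathcal E(\hat f_k)+2\varepsilon\phi^*\Big(\frac\eta\varepsilon\Big)+\frac{\eta^2}{2\varepsilon}+C\lambda\frac{D_k+t}n .$$
The penalty proposed in [18] needs a second sample, the function $\phi$, and the margin behavior of every model. The present one needs none of these, but it does need the complexity bounds $D_k$.

Some limitations remain. The constants are too large for direct practical use, so that concern of [18] is not resolved here. The penalty is in general not convex, and we make no claim that (1) can be computed efficiently. Condition A allows heavy-tailed observations, but not loss differences with only polynomial tails. Finally, the margin condition is global. For nonnested models it cannot in general be replaced by a condition on the oracle model alone, whatever selection rule is used ([2], Theorem 2).

**REFERENCES**

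[1] ALQUIER, P., COTTET, V. and LECUÉ, G. (2019). Estimation bounds and sharp oracle inequalities of regularized procedures with Lipschitz loss functions. *Ann. Statist.* **47** 2117–2144.

[2] ARLOT, S. and BARTLETT, P. L. (2011). Margin-adaptive model selection in statistical learning. *Bernoulli* **17** 687–713.

[3] AUDIBERT, J.-Y. and BOUSQUET, O. (2007). Combining PAC-Bayesian and generic chaining bounds. *J. Mach. Learn. Res.* **8** 863–889.

[4] AUTIN, F., LE PENNEC, E., LOUBES, J.-M. and RIVOIRARD, V. (2010). Maxisets for model selection. *Constr. Approx.* **31** 195–229.

[5] BARRON, A., BIRGÉ, L. and MASSART, P. (1999). Risk bounds for model selection via penalization. *Probab. Theory Related Fields* **113** 301–413.

[6] BELLEC, P. C., LECUÉ, G. and TSYBAKOV, A. B. (2018). Slope meets Lasso: Improved oracle bounds and optimality. *Ann. Statist.* **46** 3603–3642.

[7] BIRGÉ, L. (2006). Model selection via testing: An alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.* **42** 273–325.

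[8] BIRGÉ, L. and MASSART, P. (1993). Rates of convergence for minimum contrast estimators. *Probab. Theory Related Fields* **97** 113–150.

[9] BLANCHARD, G. and MASSART, P. (2006). Discussion of [11]. *Ann. Statist.* **34** 2664–2671.

[10] DEVORE, R. A. (1998). Nonlinear approximation. *Acta Numer.* **7** 51–150.

[11] KOLTCHINSKII, V. (2006). Local Rademacher complexities and oracle inequalities in risk minimization. *Ann. Statist.* **34** 2593–2656.

[12] LECUÉ, G. and MENDELSON, S. (2018). Regularization and the small-ball method I: Sparse recovery. *Ann. Statist.* **46** 611–641.

[13] MAURER, A. and PONTIL, M. (2009). Empirical Bernstein bounds and sample variance penalization. In *Proc. 22nd Conference on Learning Theory*.

[14] TALAGRAND, M. (2005). *The Generic Chaining*. Springer, Berlin.

[15] TARIGAN, B. and VAN DE GEER, S. (2006). Classifiers of support vector machine type with $\ell_1$ complexity regularization. *Bernoulli* **12** 1045–1076.

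[16] TSYBAKOV, A. B. (2004). Optimal aggregation of classifiers in statistical learning. *Ann. Statist.* **32** 135–166.

[17] TSYBAKOV, A. B. and VAN DE GEER, S. (2005). Square root penalty: Adaptation to the margin in classification and in edge estimation. *Ann. Statist.* **33** 1203–1224.

[18] VAN DE GEER, S. (2006). Discussion of [11]. *Ann. Statist.* **34** 2688–2696.

[19] VAN DE GEER, S. (2013). Generic chaining and the $\ell_1$-penalty. *J. Statist. Plann. Inference* **143** 1001–1012.

[20] VAN DE GEER, S. (2014). Weakly decomposable regularization penalties and structured sparsity. *Scand. J. Stat.* **41** 72–86.
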